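# Systematic LDPC Convolutional Codes without Redundant Checks Are Not Anytime Reliable under Belief Propagation on Channels with Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** LDPC convolutional codes have been proposed for networked control on the strength of analyses in which the packet length tends to infinity. We study fixed packet lengths. Consider any causal systematic binary code with $k>0$ information bits and exactly $n-k$ parity checks per packet of $n$ bits. Its parity-check matrix may vary in time and have any density. We prove that its graph has stopping sets whose size is an arbitrarily small fraction of their delay. Hence belief propagation on this graph is not anytime reliable on any memoryless channel whose log-likelihood ratio is zero with positive probability. This includes the erasure channel, and the AWGN channel quantized with a zero level. The stopping-set bound is nearly tight: at every rate, there is such a code whose stopping sets of delay $d$ have size $\Omega(d/(\log^* d)^5)$.

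## I. Introduction

When an unstable plant is observed through a noisy link, an uncorrected decoding error is amplified exponentially in time. Sahai and Mitter [1] showed that the link must therefore be *anytime reliable*: the probability of an error of age $d$ must decay exponentially in $d$.

Tree codes [2] provide this property, and so do random causal linear codes under maximum-likelihood decoding [3]. Sequential decoding was studied in [4]. Explicit asymptotically good tree codes were recently found by Dittmer and Ostrovsky [5] and by Wang [6], who also gave a fast algebraic decoder.

A parallel line of work seeks the same property from low-density parity-check (LDPC) codes under belief propagation (BP). Dössel et al. [7] proposed protograph-based convolutional codes for the erasure channel. Tarable, Nordio, Dabbene and Tempo [8] enlarged this family and derived an anytime exponent on the AWGN channel. Their analysis neglects cycles, so the lifting order, and with it the packet length, tends to infinity before the delay does. They point out that a finite lifting may behave differently.

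Particular ensembles were later examined at finite length in [9] and [10]. A control loop, however, runs indefinitely with one packet length. To our knowledge, it has remained open whether some choice of graph makes BP anytime reliable in that regime.

We obtain the following results.

- For causal systematic codes of positive rate, with fixed packet length and no redundant checks, no choice of graph makes BP anytime reliable on a channel with erasures. This holds for time-varying, recursive and random codes, however small the erasure probability (Theorem 1 and Corollary 1).
- On the unquantized AWGN channel, the particular code simulated in [8] has at best polynomial error decay under BP, at every SNR and every finite lifting order (Proposition 1).
- The stopping-set bound in Theorem 1 cannot be improved by more than a power of the iterated logarithm (Theorem 2).

We do not settle the case of general graphs on channels without erasures, or of graphs with redundant checks or hidden nodes.

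Sections II and III describe the system and the codes. Section IV proves the negative results, and Section V gives the construction.

## II. System model

As in [3], [8], a sensor observes the unstable plant $\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t+\mathbf w_t$. At step $t$ it quantizes its measurement to $k$ bits $\mathbf q_t$ and sends a packet of $n$ coded bits, where $0<k<n$. The decoder then updates its estimates of $\mathbf q_1,\dots,\mathbf q_t$.

Let $P_e(t,d)$ be the probability that the oldest wrong estimate at time $t$ is that of $\mathbf q_{t-d+1}$. The scheme is *anytime reliable* if there are $K_0,\beta,d_0>0$ such that

$$P_e(t,d)\le K_0e^{-\beta d}\qquad\text{for all }t\text{ and all }d>d_0. \tag{1}$$

The stabilization results of [3], [8] assume (1) with $\beta$ above a positive threshold determined by $\mathbf A$.

We say that the channel *has erasures* if it is memoryless and, for either input, the log-likelihood ratio (LLR) passed to the decoder is zero with probability at least some $p_0>0$. The AWGN and i.i.d. Rayleigh channels have erasures once small LLRs are rounded to zero.

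## III. LDPC convolutional encoding and decoding

Put $m=n-k$. The parity-check matrix is

$$\mathbf Z_{[1:t]}=\begin{bmatrix}\mathbf Z_{1,1}&&\\ \vdots&\ddots&\\ \mathbf Z_{t,1}&\cdots&\mathbf Z_{t,t}\end{bmatrix}, \tag{2}$$

with binary $m\times n$ blocks. The first $k$ bits of a packet are its information bits, and the last $m$ columns of each $\mathbf Z_{t,t}$ form an invertible matrix. Nothing else is assumed, so every finite lifting of the protographs in [7], [8] is included. The matrix may be random and known to both ends, in which case $P_e$ is averaged over it.

Columns are variable nodes (VNs) and rows are check nodes (CNs). The decoder runs BP on this graph, with any schedule and any number of iterations, and breaks ties by a fair coin.

A *window* is an interval of time steps, together with the subgraph it induces. A *stopping set* of a window is a set $S$ of its VNs such that none of its CNs has exactly one neighbor in $S$ [11]. A window of length $T$ is *$\alpha$-weak* if it has a stopping set of at most $\alpha T$ nodes that contains an information node in the first half of the window.

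Suppose that all LLRs on a stopping set $S$ of $[s+1,s+T]$ are zero. Earlier CNs have no neighbor in $S$, and a CN sends zero whenever one of its other inputs is zero. By induction, all messages entering or leaving $S$ are zero up to time $s+T$. Therefore

$$\sum_{d>T/2}P_e(s+T,d)\ \ge\ \tfrac12\,p_0^{\alpha T}\;\mathbb P\{[s+1,s+T]\text{ is }\alpha\text{-weak}\}. \tag{3}$$

## IV. Anytime reliability at fixed packet length

**Theorem 1.** *For every matrix (2), deterministic or random, and every $\alpha>0$,*

$$\limsup_{T\to\infty}\ \sup_s\ \mathbb P\{[s+1,s+T]\text{ is }\alpha\text{-weak}\}>0 .$$

*In particular, every deterministic matrix (2) has arbitrarily long $\alpha$-weak windows.*

**Corollary 1.** *On a channel with erasures, BP on a matrix (2) is not anytime reliable.*

*Proof.* Under (1), the left side of (3) is $O(e^{-\beta T/2})$, uniformly in $s$. Apply Theorem 1 with $\alpha\ln(1/p_0)<\beta/2$. ∎

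The idea behind Theorem 1 is that a sparse erasure pattern disables every CN with very many unknown neighbors. If there are no weak windows, such CNs must become usable gradually. We turn this into a sequence of steps and count dimensions.

Each newly usable CN accounts for one dimension. Lemma 2 shows that any further progress must be supplied by previously usable CNs, on average over many scales. Lemma 3 shows that they cannot supply it on so many scales. Thus the information bits remain unaccounted for.

### A. A stationary graph

Suppose that Theorem 1 fails for some $\alpha\le1$. Shift the graph by a time uniform in $\{1,\dots,N\}$ and take a subsequential weak limit as $N\to\infty$. This gives a stationary random graph with times in $\mathbb Z$. A CN may now have infinitely many neighbors, none later than itself. The diagonal blocks keep their invertibility property, and

$$\mathbb P\{[1,T]\text{ is }\alpha\text{-weak}\}\to0. \tag{4}$$

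The infinite random objects below are *periodic*: their joint law with the graph is invariant under a shift by some power of two. The density $\operatorname{dens}$ of a periodic set is its expected number of elements per time step.

We identify a VN with its unit vector over $\mathrm{GF}(2)$, and write $\langle A\rangle$ for the span of $A$. Consider a periodic family of finitely supported vectors, each attached to a time, with finite density. Define the rank of its span $\Phi$ by

$$\operatorname{rk}\Phi=\lim_{T\to\infty}\frac1T\,\mathbb E\dim\langle\text{vectors attached to }[1,T]\rangle .$$

The limit exists by subadditivity. It does not depend on the family. Indeed, each vector of a second family in $\Phi$ is spanned by vectors of the first within a finite distance, and the density of those needing distance above $L$ vanishes as $L\to\infty$.

Hence $\operatorname{rk}$ is monotone, submodular, at most $n$, and at most the density of any spanning family. With sets standing for their spans, put

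$$\operatorname{rk}(A\mid B)=\operatorname{rk}(A+B)-\operatorname{rk}B,\qquad I(A;B\mid C)=\operatorname{rk}(A\mid C)-\operatorname{rk}(A\mid B+C).$$

Like mutual information, $I$ is symmetric, nonnegative and monotone in $A$ and $B$, and it obeys the chain rule.

We will construct, in finitely many *steps*, periodic sets of VNs $\emptyset=D_0\subseteq D_1\subseteq\cdots$. Each step may extend the probability space. Let $\Gamma_i$ be the set of CNs with finitely many neighbors outside $D_i$. These CNs are *light* after step $i$, and the others are *heavy*.

A CN $c$ is *released* at the first $i$ with $c\in\Gamma_i$. Let $N(c)$ be its set of neighbors outside that $D_i$, and let $h_c$ be the indicator vector of $N(c)$. The *mass* of step $i$ is $g_i=\operatorname{dens}(\Gamma_i\setminus\Gamma_{i-1})$, so $\sum_i g_i\le m$.

We also construct increasing spaces $\Phi_i$. Each is spanned by the $h_c$ with $c\in\Gamma_i$ and by a set of VNs containing $D_i$. Initially $\Phi_0=\langle h_c:c\in\Gamma_0\rangle$.

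### B. Block systems

This subsection is finite and deterministic, except for (7). A *block system* consists of:

- a finite set of VNs, partitioned into blocks of $b$ nodes;
- a base space $U$ that is a direct sum over the blocks;
- a finite set $\mathcal N$ of CNs, with their vectors $h_c$;
- a set $E$ of blocks.

The *pieces* of $c$ are the restrictions of $h_c$ to the blocks. For $O\subseteq\mathcal N$, let $V[O]$ be spanned by $U$ and all pieces of the CNs in $O$. For a set $G$ of blocks, put

$$\kappa_G(O)=\sum_{B\in G}\dim\big(V[O]_B/U_B\big),$$

where the subscript denotes the component on $B$. This function is submodular, so $7|O|-\kappa_G(O)$ has a largest maximizer $O(G)$. By optimality,

$$\kappa_G(O(G)\cup P)-\kappa_G(O(G))\ge7|P|\qquad\text{if }P\cap O(G)=\emptyset, \tag{5}$$

$$\kappa_G(O(G))-\kappa_G(P)\le7|O(G)\setminus P|\qquad\text{if }P\subseteq O(G). \tag{6}$$

We also use *monotonicity*, in the manner of Topkis [12]: $O(G)$ can only grow when $U$ or $\mathcal N$ grows. To see this, let $O$ and $O'$ be the old and new maximizers. By (6) with $P=O\cap O'$, adding $O$ to $O'$ raises the new cost by at most $7|O\setminus O'|$. So $O\cup O'$ is a maximizer, and $O\subseteq O'$.

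Write $E+B$ for $E\cup\{B\}$. For $G\supseteq E$ and a set $A$ of VNs, define

$$V(G)=V[O(E)]\cap\bigcap_{B\in G}V[O(E+B)],$$

$$S(G,A)=\{v\text{ in a block of }G:\ v\notin V(G)+\langle A\rangle\}.$$

The set $S(G,A)$ grows with $G$. When $G$ contains all blocks, we denote these objects by $V^*$ and $C(A)$.

**Lemma 1.**

*(a) Any $v\in C(A)$ can be brought into $S(G,A)$ by adding to $G$ blocks with at most $2b^2$ nodes in total.*

*(b) Fix $A$ and an increasing sequence of sets $G$. At most $|A|/6$ CNs $c\in\mathcal N$ satisfy $|N(c)\cap S(G,A')|=1$ for some $G$ in the sequence and some $A'\subseteq A$. A CN with $h_c\in U$ never does.*

*Proof.* (a) The component of $V^*$ on the block of $v$ is an intersection of subspaces of a $b$-dimensional space, so $b$ of them suffice. Add the corresponding blocks and the block of $v$.

(b) List the blocks outside $E$ in order of entry as $B_1,B_2,\dots$. Put $E_0=E$ and $E_q=E+B_q$. Let $V_q=\bigcap_{l\le q}V[O(E_l)]$, and let $V_{-1}$ be the whole space.

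Suppose $|N(c)\cap S(G,A')|=1$, where $G=E\cup\{B_1,\dots,B_l\}$. Then exactly one piece of $c$ on $G$ lies outside $V_l+\langle A'\rangle$. This excludes $h_c\in U$. It also shows that there is a first $q\le l$ with $c\notin O(E_q)$. Put $c$ in a class $P_q$.

All pieces of $c$ lie in $V_{q-1}$, and all but at most one of its pieces on $E_q$ lie in $V_q+\langle A\rangle$. By (5),

$$7|P_q|\le|P_q|+\dim\frac{V_{q-1}\cap(V_q+\langle A\rangle)}{V_q}=|P_q|+\dim(V_{q-1}\cap\langle A\rangle)-\dim(V_q\cap\langle A\rangle).$$

Summing over $q$ gives the claim. ∎

From now on, $E$ contains each block independently with probability $\delta=\alpha/(32n)$. For any function $f$,

$$\mathbb E\sum_Bf(B,E+B)=\frac1\delta\,\mathbb E\sum_{B\in E}f(B,E). \tag{7}$$

### C. The scales

Let $\gamma=\min\{1/2,\,k/(32m)\}$. Two more parameters, $\varepsilon\le1$ and $K$, will be fixed in terms of $n,k,\alpha$.

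The steps are grouped into nested intervals called *phases*, of levels $1,\dots,2K+1$. The only phase of level 1 contains all steps, and a phase of level $2K+1$ is a single step. Each phase $J$ has a mass $g(J)$, the sum of the masses of its steps, and a *target* $\tau(J)$. The level-1 target is 1.

When a phase $J$ of level at most $2K$ opens, cut time into aligned blocks of $M(J)$ packets, and put $b(J)=nM(J)$. A CN is *local for $J$* if it is light at that moment and $N(c)$ lies in one block. The children of $J$ receive the target $\delta/b(J)^2$. Choose $M(J)$ to be a power of two, no smaller than that of the parent, and so large that:

- the CNs that are light at that moment but not local have density at most $\varepsilon\tau(J)$;
- the target of the children is at most $\tau(J)/2$.

Each step will either have mass at least its target or be *final*. A phase of level $2,\dots,2K$ closes at the end of the first child after which its mass reaches its target. All phases close after a final step. Since the total mass is at most $m$, every phase has finitely many children, and the construction ends.

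Two facts follow. On each level, all phases but the last reach their targets, so

$$\sum_{J\text{ of that level}}\tau(J)\le m+1. \tag{8}$$

Also, at the start of a step, an open phase $J$ of level at least 2 has accumulated mass less than $2\tau(J)$. Indeed, its closed children contribute less than $\tau(J)$, and by induction so does its open child.

At step $i$ we cut time into aligned *regions* of $R_i$ packets. Here $R_i$ is a power of two divisible by all earlier periods, block lengths and region lengths. A CN $c\in\Gamma_{i-1}$ is *inner* if $c$ and $N(c)$ lie in one region, and *crossing* otherwise.

A *type* is an index $j\in\{1,3,\dots,2K-1\}$. Let $J\supseteq J'\supseteq J''$ be the open phases of levels $j,j+1,j+2$. An inner CN is *recent* if it was released in $J''$, and *old* if it was released in $J'$ before $J''$. A region of type $j$ carries two block systems, with independent sets $E$.

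The *first system* uses the blocks of $J$. Its base is spanned by $D_{i-1}$ and the $h_c$ local for $J$. Its set $\mathcal N$ consists of all other inner CNs. Denote its objects by $V_1^*$ and $C_1(A)$.

Among sets $O$ of old CNs in the region, take the largest maximizer of

$$7|O|-\dim\big((V_1^*+\langle N(c):c\in O\rangle)/V_1^*\big),$$

where the span is that of the individual nodes. Its members are *exposed*, and the other old CNs are *shielded*. Inequalities (5), (6) and monotonicity hold here for the same reasons. If each CN in a set $P$ of shielded CNs has at most one neighbor in $C_1(A)$, then (5) gives $7|P|\le|A|+|P|$. Thus

$$\text{at most }|A|/6\text{ shielded CNs have fewer than two neighbors in }C_1(A). \tag{9}$$

The *second system* uses the blocks of $J'$. Its base is spanned by $D_{i-1}$ and the $h_c$ local for $J'$. Its set $\mathcal N$ consists of the other inner CNs that were light when $J'$ opened, together with the exposed CNs. Denote its objects by $V_2^*$ and $C_2(A)$.

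Let $\Lambda_j(i)$ be the direct sum of the spaces $V_2^*$ when all regions have type $j$. Here the sets $E$ are independent of the graph and of the outcomes of all steps. Put

$$I_j(i)=I(\Phi_i;\Lambda_j(i)\mid\Phi_{i-1}),\qquad \bar I(i)=\frac1K\sum_jI_j(i).$$

### D. A single step

**Lemma 2.** *For every $\eta>0$, one can choose $R_i$, $D_i$ and $\Phi_i$ so that*

$$\operatorname{rk}(\Phi_i\mid\Phi_{i-1})\le(1+2\gamma)g_i+2\gamma^{-2}\bar I(i)+\eta, \tag{10}$$

*and either $g_i$ reaches the target of the step, or the information nodes in $D_i$ have density at least $k/4$. In the latter case the step is declared final.*

*Proof.* The target is $\tau=\delta/b^2$, where $b$ is the largest block size among the open phases. Fix a small $\zeta\le\tau$, and take $R_i$ so large that the crossing CNs have density at most $\zeta$.

Let $\xi$ denote the graph and everything constructed so far. Independently of $\xi$, give the regions i.i.d. labels $\omega$. A label consists of a uniform type and its two sets $E$.

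*1) Peeling in a window.* Consider $[1,T]$, with $T$ a multiple of $2R_i$. Start from $A=\emptyset$, and let $C$ be the union of $C_1(A)\cup C_2(A)$ over the regions. While some CN of the window has exactly one neighbor in $C$, add that neighbor to $A$ and update $C$. Each CN acts at most once. The final $C$ is a stopping set, disjoint from $D_{i-1}$.

Let $X$ be the set of CNs that acted and are not inner, and let $A_X$ be the set of nodes they added. Then $|A_X|=|X|$, and no CN of $X$ has a neighbor in $C$. A node added by an inner CN $c$ is spanned by $h_c$, $V_2^*$ and the nodes added earlier. So, in each region,

$$\text{every VN outside }C\text{ lies in }V_2^*+\langle h_c:c\text{ inner}\rangle+\langle A_X\rangle. \tag{11}$$

Let a region $\sigma$ have $r_\sigma$ recent and $o_\sigma$ old CNs. An inner CN that is neither recent nor shielded is, in each of the two systems, either local or a member of $\mathcal N$. Applying Lemma 1(b) twice and (9) once gives

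$$|A\cap\sigma|\le|A_X\cap\sigma|+r_\sigma+\tfrac12|A\cap\sigma|. \tag{12}$$

*2) Small stopping sets inside $C$.* There is an $L=L(\tau,n)$ such that some set of at most $\tau T$ nodes of $C$ contains two neighbors of every CN of the window with at least $L$ neighbors in $C$. To find it, select nodes with probability $\tau/(2n)$, and add two for each CN that fails. For large $L$, a CN fails with probability at most $\tau/(4m)$.

Let $F$ count the heavy CNs of the window with fewer than $L$ neighbors in $C$, and let $\chi$ count its crossing CNs. Thus $|X|\le F+\chi$.

Fix $v\in C$. Let $S\subseteq C$ be the union of the sets $S(G,A)$ over all systems, starting with $G=E$. Using Lemma 1(a), bring into $S$:

- the node $v$ and the at most $\tau T$ nodes just found;
- two neighbors in $C_1(A)$ of each shielded CN that has two, using the first system.

Then, while a CN has exactly one neighbor in $S$, bring in a second neighbor from $C$. One exists because $C$ is a stopping set, and no CN is treated twice. The result is a stopping set containing $v$.

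This loop treats at most $F+\chi$ CNs that are not inner. By Lemma 1(b), (9) and (12), the number of inner CNs it treats in $\sigma$ is at most

$$r_\sigma+\tfrac12|A\cap\sigma|\le2r_\sigma+|A_X\cap\sigma|.$$

Let $\nu$ count the nodes in the blocks of the sets $E$, and let $b_1\le b_2\le b$ be the block sizes in $\sigma$. For every choice of $v$,

$$|S|\le\nu+\sum_\sigma\big(4b_1^2o_\sigma+4b_2^2r_\sigma\big)+2b^2(1+\tau T+2F+2\chi). \tag{13}$$

For each type, old CNs have density at most $2\delta/b_1^2$, and recent CNs have density at most $2\delta/b_2^2$. Suppose $\mathbb EF\le\tau T$ and $T$ is large. Then the right side of (13) has mean at most

$$(2n+8+8+11)\,\delta T\le\alpha T/2.$$

By Markov's inequality and (4), with probability at least $1/2-o(1)$, the set $C$ then has no information node in the first half of the window.

*3) The limit.* Take $T\to\infty$ along a sequence on which $\mathbb EF\le\tau T$ holds always or never. Shift a uniformly chosen region to the origin, and pass to a weak limit of $(\xi,\omega,C,X,A_X)$. In doing so, record all the data used in Section IV-C as separate coordinates.

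The law of $(\xi,\omega)$ is unchanged, and the limit has period $R_i$. Property (11) and the equality $\operatorname{dens}A_X=\operatorname{dens}X$ persist. The set $C$ still avoids $D_{i-1}$ and the neighbors of $X$. Moreover, one of the following holds:

- (A) with probability at least $1/4$, the set $C$ contains no information node;
- (B) the heavy CNs with fewer than $L$ neighbors in $C$ have density at least $\tau$.

For (B), note that having fewer than $L$ neighbors in $C$ is a closed condition.

Let $x_l$ record $\omega$ and $C$ on region $l$. Consider the shift-invariant σ-field

$$\mathcal T=\bigcap_t\sigma(\xi,\ x_l:l\le-t).$$

We claim that $\omega$ is independent of $\mathcal T$. This is a conditional form of Pinsker's independence theorem [13], and it has a short proof. With $h=H(x_1\mid\xi,x_{\le0})$, stationarity gives

$$H(x_1^N\mid\xi,x_{\le0})=Nh,\qquad H(x_1^N\mid\xi)=Nh+o(N).$$

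So the Shannon mutual information between $\omega_1^{Nl}$ and $\mathcal T$ is $o(N)$. As the labels are i.i.d., it is at least $N$ times the mutual information between $\omega_1^l$ and $\mathcal T$. The latter is therefore zero.

Define

$$D_i=\{v:\mathbb P(v\in C\mid\mathcal T)\le\zeta\}.$$

The event that a given CN has finitely many neighbors in $C$ belongs to $\mathcal T$. On this event, conditional dominated convergence shows that $\mathbb P(v\in C\mid\mathcal T)\to0$ along its neighbors, so the CN belongs to $\Gamma_i$. Hence $X\subseteq\Gamma_i$, and in case (B) we have $g_i\ge\tau$.

By recurrence, the event in (A) agrees almost surely with the $\mathcal T$-event that $C$ has finitely many information nodes at negative times. On it, all information nodes belong to $D_i$. So in case (A) the step is final.

*4) The rank increment.* Write $\Phi=\Phi_{i-1}$ and $g=g_i$. Let $\Lambda$ be the direct sum of the spaces $V_2^*$ under the labels $\omega$. Put

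$$W=\{v:\mathbb P(v\notin C\mid\mathcal T)\ge\gamma\}\supseteq D_i,\qquad \iota=I(W;\Lambda\mid\Phi).$$

Let $X'=X\setminus\Gamma_{i-1}$. The other CNs of $X$ are crossing, so (11) gives

$$\operatorname{rk}(W\setminus C\mid\Phi)\le\iota+\operatorname{dens}X'+\zeta. \tag{14}$$

Suppose first that $\iota\le\gamma g$. Let $\Phi_i$ be spanned by $\Phi$, $D_i$ and the new vectors $h_c$. If $c\in X'$ and $\mathbb P(c\in X\mid\mathcal T)\ge\gamma$, then all neighbors of $c$ lie in $W\setminus C$. The other new CNs have density at most $g-\operatorname{dens}X'+\gamma g$. Also $\operatorname{dens}(D_i\cap C)\le n\zeta$. By (14),

$$\operatorname{rk}(\Phi_i\mid\Phi)\le(1+2\gamma)g+(n+1)\zeta .$$

Suppose now that $\iota>\gamma g$. Let $\Phi_i$ be spanned by $\Phi$, $W$ and the new $h_c$. In a long window, choose $\mathcal T$-measurably a basis of $W$ modulo the generators of $\Phi$, consisting of nodes. Each basis node lies outside $C$ with conditional probability at least $\gamma$. Hence $\gamma\operatorname{rk}(W\mid\Phi)\le\operatorname{rk}(W\setminus C\mid\Phi)$, and

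$$\operatorname{rk}(\Phi_i\mid\Phi)\le g+\frac{\iota+g+\zeta}{\gamma}\le g+\frac{2\iota}{\gamma^2}+\frac\zeta\gamma .$$

Finally, let $\Phi^\circ$ be spanned by the generators of $\Phi$ other than those of the crossing CNs. It is a direct sum over regions. Since $\omega$ is independent of $(\xi,W)$,

$$\operatorname{rk}(W\mid\Phi+\Lambda)+\zeta\ \ge\ \operatorname{rk}(W\mid\Phi^\circ+\Lambda)=\frac1K\sum_j\operatorname{rk}(W\mid\Phi^\circ+\Lambda_j(i)).$$

In the second case $W\subseteq\Phi_i$, so this gives $\iota\le\bar I(i)+\zeta$. Both cases yield (10) when $\zeta$ is small enough. ∎

### E. Averaging over the scales

The telescoping argument below is related to the rate–immediacy inequality of Cohen, Schulman and Srivastava [14] and to the information-transfer method [15].

**Lemma 3.** *With $c_0=7m+7(2m+1)/\delta$,*

$$\sum_i\bar I(i)\le\frac{7\varepsilon(m+2)}\delta+\frac1K\left[\frac{nm}\varepsilon+\Big(\frac m\varepsilon+1\Big)\frac{mc_0}\varepsilon\right].$$

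*Proof.* Each $I_j(i)$ depends only on a joint law. We may therefore draw one independent set $E$ for each phase of level at most $2K$, and use it at all steps of that phase. First systems use the odd levels and second systems use the even levels.

*1) Telescoping.* For a periodic set $H$ of CNs, let $Y(H,J)$ be spanned by the nodes of $N(c)$, for $c\in H$ released in $J$. Let $\Phi_J$ be the value of $\Phi_i$ at the end of $J$, and put

$$f_H(l)=\sum_{J\text{ of level }l}\operatorname{rk}(Y(H,J)\mid\Phi_J).$$

Let $J_1,J_2,\dots$ be the children of a phase of level $l$, and put $Y_a=\sum_{a'<a}Y(H,J_{a'})$. Then

$$\operatorname{rk}(Y_{a+1}\mid\Phi_{J_a})\le\operatorname{rk}(Y_a\mid\Phi_{J_{a-1}})-I(\Phi_{J_a};Y_a\mid\Phi_{J_{a-1}})+\operatorname{rk}(Y(H,J_a)\mid\Phi_{J_a}),$$

where the terms containing $Y_1=0$ vanish. Write $Y(i)=Y_a$ for steps $i\in J_a$. Summing and using the chain rule gives

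$$\sum_iI(\Phi_i;Y(i)\mid\Phi_{i-1})\le f_H(l+1)-f_H(l). \tag{15}$$

In particular, $f_H$ is nondecreasing.

*2) Exposed CNs.* Let $H_j$ be the set of CNs that are exposed for type $j$ at some step. We claim that

$$f_{H_j}(j)\le c_0. \tag{16}$$

Fix a phase $J$ of level $j$. During $J$, the base and the set $\mathcal N$ of the first system only grow. Merging regions only adds CNs to $\mathcal N$. By monotonicity, the direct sum of the spaces $V_1^*$ grows. Let $V_J$ be its last value.

On each block $B$, the space $V_J$ is contained in $V[O(E+B)]$. By (7), and by (6) with $P=\emptyset$,

$$\operatorname{rk}(V_J\mid\Phi_J)\le\frac7\delta\big(g(J)+\varepsilon\tau(J)\big).$$

During a child $J'$ of $J$, the exposed set also grows. Applying (6) to its last value gives $\operatorname{rk}(Y(H_j,J')\mid V_J)\le7g(J')$. Summing over $J'$ and $J$, and using (8), proves (16).

*3) Second systems.* Let $H$ be a union of some of the sets $H_l$. We claim that

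$$\sum_iI_j(i)\le f_H(j+2)-f_H(j+1)+\frac7\delta\big(\operatorname{dens}(H_j\setminus H)+\varepsilon(m+1)\big). \tag{17}$$

Fix a phase $J'$ of level $j+1$, and define $Y(i)$ as in (15) with $l=j+1$. Let $\mathcal N'$ consist of the CNs that belong to the set $\mathcal N$ of the second system at some step of $J'$, excluding the members of $H$ released in $J'$.

At step $i$, form an auxiliary system on the regions of the last step. It has the same blocks and the same $E$ as the second system. Its set of CNs is $\mathcal N'$, and its base is that of the second system plus $Y(i)$. This base and $\mathcal N'$ are independent of $E$, because the exposed sets depend only on the random blocks of odd levels.

Denote its maximizers by $O_i(\cdot)$ and its spaces by $V_i[\cdot]$, and put

$$Q_i=\bigoplus_BV_i[O_i(E+B)]_B .$$

Any CN of the second system at step $i$ that is missing from $\mathcal N'$ is an old member of $H$. All its pieces lie in $Y(i)$, so including it would not change $Q_i$. Monotonicity therefore gives $\Lambda_j(i)\subseteq Q_i$ and $O_{i-1}(\cdot)\subseteq O_i(\cdot)$.

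Take $O$ to be empty and $Q$ to be zero before the first step of $J'$. By (7), and by (6) with $P=O_{i-1}(E)$,

$$\Delta_i:=\operatorname{rk}(Q_i\mid Q_{i-1}+\Phi_{i-1}+Y(i))\le\frac7\delta\operatorname{dens}\big(O_i(E)\setminus O_{i-1}(E)\big).$$

Put $u_i=\operatorname{rk}(Q_i\mid\Phi_i+Y(i))$. The chain rule gives

$$\begin{aligned}I_j(i)&\le I(\Phi_i;Y(i)\mid\Phi_{i-1})+I(\Phi_i;Q_i\mid\Phi_{i-1}+Y(i))\\&\le I(\Phi_i;Y(i)\mid\Phi_{i-1})+u_{i-1}+\Delta_i-u_i .\end{aligned}$$

Over $J'$, the terms $u_{i-1}+\Delta_i-u_i$ sum to at most $(7/\delta)\operatorname{dens}\mathcal N'$. Summing over $J'$ and using (8) and (15) proves (17).

*4) Choice of $H$.* Scan the types in decreasing order, starting with $H=\emptyset$. If $\operatorname{dens}(H_j\setminus H)>\varepsilon$, add $H_j$ to $H$ and use the trivial bound $\sum_iI_j(i)\le n$. This happens at most $m/\varepsilon$ times. For the other types use (17).

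These other types form at most $m/\varepsilon+1$ runs on which $H$ is constant. If $j$ is the largest type in a run, then $H$ is a union of at most $m/\varepsilon$ sets $H_l$ with $l\ge j+2$. The differences of $f_H$ in that run sum to at most

$$f_H(j+2)\le\sum_lf_{H_l}(l)\le mc_0/\varepsilon .$$

Adding the bounds and dividing by $K$ proves the lemma. ∎

### F. Proof of Theorem 1

Choose $\varepsilon$, and then $K$, so that the bound in Lemma 3 is at most $\gamma^2k/32$. Run the construction with $\eta=2^{-i}k/16$ at step $i$, and let $p$ be the final step. Since $\operatorname{rk}\Phi_0\le\operatorname{dens}\Gamma_0$ and $2\gamma m\le k/16$, summing (10) gives

$$\operatorname{rk}\Phi_p\le\operatorname{dens}\Gamma_p+3k/16 .$$

In any window, the information nodes and the restricted rows of the matrix are linearly independent, by the assumption on the diagonal blocks. If $c\in\Gamma_p$ and $N(c)$ lies in the window, the restricted row of $c$ is $h_c$ plus nodes of $D_p$ in the window. This covers all but a vanishing density of $\Gamma_p$ as the window grows. Hence

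$$\operatorname{rk}\Phi_p\ge\operatorname{dens}\Gamma_p+k/4,$$

a contradiction. ∎

### G. The unquantized AWGN case

Corollary 1 needs LLRs that are exactly zero. For the code of [7], which is the one simulated in [8], small LLRs suffice. In that code a packet has $r$ information bits and $r$ parity bits. A CN has one parity neighbor, of degree one, and one information neighbor in each packet up to its own. An information node has one CN at each time from its own onward.

**Proposition 1.** *For this code, with any lifting of order $r$, under sum-product BP on the binary-input AWGN channel,*

$$\sum_{d'\ge d}P_e(t,d')\ge c\,d^{-8r}\qquad(4\le d\le t),$$

*where $c>0$ depends only on $r$ and the SNR.*

*Proof.* Let $v$ be an information node of packet $t-d+1$, and put $\eta=1/(18d)$. With probability at least $c\,d^{-8r}$, the LLR of $v$ has the wrong sign and magnitude at least 1, while all other LLRs in this packet and the next three have magnitude at most $\eta$.

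We show by induction that the other information nodes of these four packets only send messages of magnitude at most $6\eta$. Each of the at most four CNs of such a node within these packets sends at most $\eta$, because of its parity neighbor. Each later CN has two other such neighbors. Since

$$\big|2\operatorname{artanh}\big(\tanh(x/2)\tanh(y/2)\big)\big|\le|xy|/2,$$

it sends at most $18\eta^2$. The incoming messages thus total at most $4\eta+18d\eta^2=5\eta$, which closes the induction.

The same bound $5\eta<1$ applies to the messages entering $v$, so $v$ is decoded wrongly. ∎

## V. A nearly matching construction

The proof of Theorem 1 gives no rate of decay for the relative size of the stopping sets. We now show that the decay can be extremely slow. The result concerns stopping sets only, and the matrix is not claimed to be sparse. Here $\log^*$ is the iterated logarithm.

**Theorem 2.** *For all $0<k<n$, there are a matrix (2) and $c>0$ with the following property. For all $t$ and $d$, every stopping set of $[1,t]$ whose oldest node is in packet $t-d+1$ has at least $c\,d/(1+\log^*d)^5$ nodes.*

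We combine Spielman's recursion [16] with shifted sums, which were used for tree codes in [17], [5], [6]. Our shifts are random and memoryless, a device for avoiding ties borrowed from [18].

*Proof.* Take $\mathbf Z_{t,t}=[\mathbf 0\mid\mathbf I]$, so that each CN has its own parity bit. If a CN has exactly one earlier neighbor in a stopping set $S$, its parity bit belongs to $S$. CNs not used below have no earlier neighbors.

*1) Amplification.* There is $c_1\in(0,1]$ such that, for all $N\ge N'$, some bipartite graph with $N$ inputs and $N'$ outputs has the following property. Every set of $x\le c_1N'/\log_2(2N/N')$ inputs has at least $2x$ outputs with exactly one neighbor in the set.

This is the standard random expander. Give each input $\Delta$ random edges, with $\Delta$ a large multiple of $\log_2(2N/N')$. A given set reaches fewer than $3\Delta x/4$ outputs with probability at most $(4e\Delta x/N')^{\Delta x/4}$, and there are at most $(eN/x)^x$ sets.

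Put $c_2=c_1/4$. For $Q$ a power of two, we attach at most $3Q$ CNs to $Q$ input nodes, so that a stopping set meeting the inputs contains at least $c_2Q$ inputs or parity bits. For $Q=1$ nothing is needed. Otherwise, attach $Q/2$ CNs by an expander and apply the construction to their parity bits. Then attach $Q$ more CNs by an expander to the at most $2Q$ nodes of this inner construction.

If $S$ contains fewer than $c_2Q$ inputs, but at least one, it meets the inner inputs. By induction it contains $x\ge c_2Q/2$ inner nodes. Either $x\ge c_2Q$, or these nodes force $2x\ge c_2Q$ parity bits into $S$.

*2) One group of CNs.* For $g\ge1$, let $p_g$ be the least power of two that is at least $(g+1)^2$. Since $\sum_g1/p_g<1$, there are disjoint arithmetic progressions of times with differences $p_g$. Group $g$ owns one CN at each time of its progression.

Fix $g$, write $p=p_g$ and $a=6np$, and let $Q\ge a$ be a large power of four. Put $N=2^{\sqrt Q/4}$. Cut time into frames of $F=6pQ$ packets. A frame has $6Q$ CNs of the group, and we arrange its VNs in $a$ rows of length $Q$.

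Join the first $Q$ CNs of each frame to the previous frame by an expander. Use the next $3Q$ to amplify their parity bits as above. If $S$ meets a frame and the next frame is complete, then $S$ has $\Omega(Q/\log a)$ nodes in these two frames.

Number the last $2Q$ CNs of a frame from 1 to $2Q$. For each row of the preceding $N$ frames, choose a shift $s$ and join position $z$ of the row to CN $z+s$. The shifts are indexed by the frame number modulo $N$, the lag and the row. They are independent and geometric on $\{0,1,\dots\}$ with parameter $Q^{-1/2}$. Some shift exceeds $Q$ with probability at most $aN^2e^{-\sqrt Q}<1/2$.

We claim that the shifts can be chosen so that, for $Q\le\ell\le N$, every stopping set meets more than $\ell/(8a)$ of the $\ell$ frames starting with its oldest one, provided these frames are complete.

If $S$ violates this, record its highest position in each row of these frames. There are at most $2^\ell(Q+1)^{\ell/8}$ records. At least $\ell/2$ of the frames are missed by $S$. In each missed frame, the maximum of highest position plus shift, taken over the earlier rows met by $S$, must be attained twice. Otherwise a parity bit of that frame would belong to $S$.

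Given the other shifts, the probability that a row ties the maximum of the others is at most $1/(\sqrt Q-1)$ times the probability that it exceeds it. Summing over rows bounds the probability of a tie by $1/(\sqrt Q-1)$. The missed frames use independent shifts, so the claim fails with probability at most

$$N\sum_{\ell\ge Q}\Big[2(Q+1)^{1/8}(\sqrt Q-1)^{-1/2}\Big]^\ell<\frac12$$

for large $Q$. Fix shifts that avoid both failures.

For $(Q+1)F\le d\le NF$, take $\ell=\lfloor d/F\rfloor-1$. We obtain

$$|S|=\Omega\Big(\frac\ell a\cdot\frac Q{\log a}\Big)=\Omega\Big(\frac d{g^5}\Big),$$

with a constant depending only on $n$.

*3) All delays.* Take $Q_1$ large, and let $Q_{g+1}$ be the largest power of four not exceeding $N_g^{1/3}$. Then $Q_g\ge a_g$ for all $g$, and

$$(Q_{g+1}+1)F_{g+1}\le Q_{g+1}^3\le N_gF_g .$$

So the ranges of the groups cover all large $d$. The $Q_g$ grow as a tower of exponentials, so delay $d$ is covered by a group with $g=O(\log^*d)$. Bounded delays are absorbed in $c$. ∎
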